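\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observ}{Observation}[section]

\newcommand{\N}{\mathbf{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\q}{\mathtt{q}}
\DeclareMathOperator{\E}{\mathbf{E}}

\title{Uniform Local Algorithms from Pruning:\\
A Short Proof of the Korman--Sereni--Viennot Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many local algorithms must be given upper bounds on global parameters of the
network. Korman, Sereni and Viennot showed how to remove this requirement when
the problem has a monotone pruning algorithm, the required parameters are weakly
dominated by those that govern the running time, and the time bound has a
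sequence-number function. Their proof treats deterministic algorithms first,
builds a second transformer for randomized algorithms, and then reduces the
general case to these two.

This paper proves their general theorem directly, with one algorithm and one
geometric estimate. If the given algorithm succeeds with probability at least
$\rho$, then Iteration $i$ tries the most advanced list of guesses that fits
within $(1+\rho)^i$ rounds. The deterministic case is $\rho=1$. The proof gives
explicit constants and needs no growth condition on the number of guesses.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In the $\mathcal{LOCAL}$ model~\cite{Lin92,Pel00}, a node that runs for $t$
rounds learns nothing about the network beyond distance $t$. Even so, the code
of a local algorithm often mentions an upper bound on the number of nodes $n$ or
on the maximum degree $\Delta$. An algorithm that needs no such information is
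called \emph{uniform}.

One would like to guess the bounds and start again with larger guesses after a
failure. However, announcing a failure to all nodes can take time proportional
to the diameter. Korman, Sereni and Viennot~\cite{KSV} avoided this with
\emph{pruning algorithms}. These make part of a tentative output permanent, in
such a way that any solution of the remaining instance completes it. Failed
attempts then cost time but do no other harm. The question left is how to
schedule the attempts, and that is the part of the argument we simplify.

\subsection{Previous Work}

\paragraph{Uniform algorithms:}
Barenboim and Elkin~\cite{BE10} removed the knowledge of the arboricity from
several particular algorithms. The general framework, including pruning,
alternating algorithms, set-sequences and weak domination, is due to Korman
\emph{et al.}~\cite{KSV}, and we keep it. Their main result is Theorem~3
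of~\cite{KSV}. It contains their Theorems~1 (deterministic) and~2 (randomized),
and its proof relies on both. We know of no other proof of it.

Recent work addresses related questions for locally checkable labelings. Balliu
\emph{et al.}~\cite{BBK+26} show that the complexity of such problems on trees
can depend on what is known about $n$. Cruciani \emph{et al.}~\cite{CDE+26}
relate the knowledge of an upper bound on $n$ to the computability of the local
rules.

\paragraph{Doubling and restarts:}
Geometrically growing budgets are a standard tool; see the survey by Chrobak and
Kenyon-Mathieu~\cite{CK06}. Luby, Sinclair and Zuckerman~\cite{LSZ93} studied
restart schedules for sequential randomized algorithms. Boyer \emph{et
al.}~\cite[Theorem~3]{BBHT98}, in quantum search, let the budget grow more slowly
than the failure probability decays. Scaman~\cite[Theorem~2]{Sca23} does the same
for restarts with an arbitrary success probability. The summation that ends our
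proof is the one used in these two papers.

\subsection{Our Results}

We give a short, self-contained proof of the following statement, whose terms
are defined in Sections~\ref{sec:prelim} and~\ref{sec:pruning}. It is a special
case of Theorem~\ref{thm:main} below.

\begin{corollary}[{Theorem~3 of~\cite{KSV}}]\label{cor:ksv}
Let $\cA^\Gamma$ be a deterministic (respectively, weak Monte-Carlo) algorithm
for a problem $\Pi$ on a family $\cF$, depending on $\Gamma$ and having time
bound $f$ with respect to $\Lambda$. Here $\Gamma$ and $\Lambda$ are sets of
non-decreasing parameters. Suppose that
\begin{itemize}
\item $\Gamma$ is weakly dominated by $\Lambda$;
\item $f$ has a sequence-number function $s_f$; and
\item $\Pi$ has a $(\Gamma\cup\Lambda)$-monotone pruning algorithm on $\cF$.
\end{itemize}
Then some uniform deterministic (respectively, Las Vegas) algorithm solves every
instance $I\in\cF$ in time (respectively, expected time)
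$O(f^*\cdot s_f(f^*))$, where $f^*=f(\Lambda(I))$.
\end{corollary}

Two changes shorten the proof (see Table~\ref{tab:compare}).

The first concerns the quantity that grows geometrically. In~\cite{KSV} it is the
time allowed for one attempt. The cost of an iteration then grows at a rate that
depends on $s_f$, and a nested schedule is used to make the failure probability
fall faster than any exponential. We prescribe the cost of the \emph{whole
iteration} and select the guesses to fit. The growth rate is then ours to choose,
and a single schedule serves both kinds of algorithm.

The second concerns the two sets of parameters. In~\cite{KSV} the time bound is
extended to a function of all parameters in $\Gamma\cup\Lambda$, and a
set-sequence is constructed and verified for this new function. We search only
over values for $\Lambda$, and convert them into guesses for $\Gamma$ at the
moment $\cA^\Gamma$ is called.

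\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.22\textwidth}p{0.41\textwidth}p{0.29\textwidth}@{}}
\toprule
 & Korman \emph{et al.}~\cite{KSV} & This paper\\
\midrule
Deterministic case & A transformer and its analysis & The case $\rho=1$\\[3pt]
Randomized case & A second transformer that replays earlier iterations; a
superexponential tail bound & One transformer; a geometric series of ratio
$1-\rho^2$\\[3pt]
$\Gamma\neq\Lambda$ & Two reductions; an auxiliary time bound and set-sequence &
Formula~\eqref{eq:guess}\\[3pt]
Number of guesses & Moderately-slow bound & Arbitrary finite bound\\[3pt]
Pruning & Monotone for $\Gamma\cup\Lambda$ & Monotone for $\Lambda$\\
\bottomrule
\end{tabular}
\caption{The steps and hypotheses of the two proofs.}\label{tab:compare}
\end{table}

\section{Preliminaries}\label{sec:prelim}

The notions in this section and the next come from~\cite{KSV}. No result of that
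paper is assumed.

\paragraph{Functions:}
Let $\N=\{1,2,\ldots\}$. For $x,y\in\N^\ell$, we write $y\le x$ if $y_k\le x_k$
for all $k$. A function of one variable is \emph{ascending} if it is
non-decreasing and unbounded. A non-decreasing function $s\colon\N\to\N$ is
\emph{moderately-slow} if $s(2t)=O(s(t))$. For a real $a>0$, we read $s(a)$ as
$s(\lceil a\rceil)$. When $s$ is moderately-slow, the choice of rounding affects
only a constant factor.

A \emph{bounded set-sequence} for $f\colon\N^\ell\to(0,\infty)$, with
\emph{bounding constant} $c>0$, consists of finite sets $S(t)\subseteq\N^\ell$,
one for each $t\in\N$, such that
\begin{itemize}
\item[(S1)] if $f(y)\le t$, then $y\le x$ for some $x\in S(t)$; and
\item[(S2)] $f(x)\le ct$ for all $x\in S(t)$.
\end{itemize}
A \emph{sequence-number function} for $f$ is a moderately-slow function $s_f$
such that $|S(t)|\le s_f(t)$ for all $t$, for some bounded set-sequence.

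\paragraph{Problems and parameters:}
An \emph{instance} $I$ is a graph with an input at each node, which includes the
node's identity. A \emph{problem} $\Pi$ specifies which assignments of outputs to
the nodes are \emph{solutions} of $I$. The empty assignment solves the empty
instance. A \emph{parameter} on a family $\cF$ of instances is a function
$\p\colon\cF\to\N$. It is \emph{non-decreasing} if passing to a subinstance never
increases it. Throughout, $\Gamma$ and $\Lambda=\{\q_1,\ldots,\q_\ell\}$ are
finite sets of parameters, and $\Lambda(I)=(\q_1(I),\ldots,\q_\ell(I))$.

The set $\Gamma$ is \emph{weakly dominated} by $\Lambda$ if each
$\p\in\Gamma\setminus\Lambda$ has an index $k(\p)$ and an ascending function
$g_\p$ with
\begin{equation}\label{eq:dom}
g_\p(\p(I))\le \q_{k(\p)}(I)\qquad\text{for all } I\in\cF.
\end{equation}
For $\p=\q_k\in\Gamma\cap\Lambda$, we put $k(\p)=k$ and $g_\p(y)=y$. Then
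\eqref{eq:dom} holds for every $\p\in\Gamma$.

\paragraph{Local algorithms:}
The nodes start together and work in synchronous rounds, with no limit on message
size or local computation. They may use independent private random bits. The
running time is the number of rounds until every node has given its final output.
A \emph{Las Vegas} algorithm outputs a solution with probability $1$. To
\emph{restrict} an algorithm to $r$ rounds is to run it for exactly $r$ rounds
and assign the output $0$ to the nodes that have not finished.

\paragraph{Local algorithms requiring parameters:}
An algorithm $\cA^\Gamma$ that \emph{depends on} $\Gamma$ receives a \emph{guess}
for each $\p\in\Gamma$, the same at all nodes. The guess is \emph{good} for $I$
if it is at least $\p(I)$. A \emph{uniform} algorithm receives no guesses.

Let $f\colon\N^\ell\to(0,\infty)$ be non-decreasing and let $0<\rho\le1$ be a
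constant. We call $\cA^\Gamma$ a \emph{weak Monte-Carlo algorithm} with
\emph{guarantee} $\rho$ and \emph{time bound $f$ with respect to $\Lambda$} if
the following holds for every $I\in\cF$ and all good guesses. With probability at
least $\rho$, the algorithm outputs a solution of $I$ within $f(z)$ rounds, where
\begin{equation}\label{eq:z}
z_k=\begin{cases}
\text{the guess for }\q_k & \text{if }\q_k\in\Gamma,\\
\q_k(I) & \text{otherwise.}
\end{cases}
\end{equation}
A deterministic algorithm is the case in which $\rho=1$ and no random bits are
used. Nothing is assumed when some guess is not good.

\section{Pruning Algorithms}\label{sec:pruning}

\subsection{Definition and an Example}

A \emph{pruning algorithm} $\cP$ for $\Pi$ on $\cF$ is a uniform constant-time
algorithm that receives an instance $I\in\cF$ with an arbitrary tentative output.
It selects a set $W$ of \emph{pruned} nodes and may change the inputs of the
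others. The result is an instance $I'\in\cF$ on the subgraph induced by the nodes
outside $W$. Two properties are required.
\begin{itemize}
\item \textbf{Solution detection:} if the tentative output solves $I$, then $I'$
is empty.
\item \textbf{Gluing:} any solution of $I'$, together with the tentative output
on $W$, solves $I$.
\end{itemize}
The algorithm is \emph{$\Lambda$-monotone} if $\Lambda(I')\le\Lambda(I)$ always
holds. We allot it exactly $T_0\ge1$ rounds, including one in which the pruned
nodes inform their neighbors.

For example, consider the maximal independent set (MIS) problem. Let $X$ consist
of the nodes with tentative output $1$ whose neighbors all have output $0$, and
prune $X$ together with its neighbors. If the tentative output is a MIS, then
nothing remains. In all cases $X$ is independent, dominates the pruned nodes and
has no remaining neighbor, so gluing holds.

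\subsection{Alternating Algorithms}

Fix a sequence $\cA_1,\cA_2,\ldots$ of uniform algorithms, each restricted to a
prescribed number of rounds. The \emph{alternating algorithm}
$\cA_1;\cP;\cA_2;\cP;\cdots$ starts from $I_1=I$. It runs $\cA_j$ on $I_j$ and
applies $\cP$ to the result, which yields $I_{j+1}$. A pruned node makes its
tentative output final and stops. The timetable does not depend on the instance,
so the remaining nodes stay in step and the algorithm is uniform.

\begin{observ}\label{obs:alt}
If an alternating algorithm terminates on $I\in\cF$, then its output solves $I$.
If $\cP$ is $\Lambda$-monotone, then $\Lambda(I_j)\le\Lambda(I)$ for all $j$.
\end{observ}

\begin{proof}
Suppose that $I_r$ is empty. The final output, restricted to $I_j$, solves $I_j$
for $j=r$, and hence for $j=r-1,\ldots,1$ by gluing. The second claim follows
from $\Lambda(I_{j+1})\le\Lambda(I_j)$.
\end{proof}

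\section{The General Method}

Subsection~\ref{sub:frame} describes the transformer, and
Subsection~\ref{sub:thm} analyzes it.

\subsection{The General Framework}\label{sub:frame}

Let $\cA^\Gamma$, $\rho$, $f$ and $\cP$ be as above, with $\Gamma$ weakly
dominated by $\Lambda$. Let $(S(t))_{t\in\N}$ be a bounded set-sequence for $f$
with bounding constant $c$, and let $s\colon\N\to\N$ be any function with
$|S(t)|\le s(t)$ for all $t$.

For $x\in\N^\ell$ and $\p\in\Gamma$, define
\begin{equation}\label{eq:guess}
\p[x]=\max\{\,y\in\N : g_\p(y)\le x_{k(\p)}\,\}.
\end{equation}
The set is finite because $g_\p$ is ascending. If it is empty, put $\p[x]=1$.

\emph{Trial $x$} runs $\cA^\Gamma$ with the guesses $\p[x]$ and fresh random
bits, restricted to $\lfloor f(x)\rfloor$ rounds, and then runs $\cP$.
\emph{Sweep $t$} performs the trials $x\in S(t)$ in lexicographic order. By (S2),
it lasts at most
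\[
w(t)=s(t)\,(ct+T_0)
\]
rounds. The transformer is the following alternating algorithm.

\begin{center}
\fbox{\parbox{0.86\textwidth}{%
\textbf{Algorithm $\pi$.} In Iteration $i=0,1,2,\ldots$, perform Sweep $t$ on the
remaining instance, where $t$ is the largest positive integer with
$w(t)\le(1+\rho)^i$. If there is none, skip the iteration.}}
\end{center}

Since $w(t)\ge ct$, only finitely many $t$ fit within each budget, so $\pi$ is
well defined.

\subsection{The General Theorem}\label{sub:thm}

\begin{theorem}\label{thm:main}
Let $\cA^\Gamma$ be a weak Monte-Carlo algorithm for $\Pi$ on $\cF$, with
guarantee $\rho$ and time bound $f$ with respect to $\Lambda$, where $\Gamma$ is
weakly dominated by $\Lambda$. Suppose that $f$ has a bounded set-sequence and
that $\cP$ is a $\Lambda$-monotone pruning algorithm. Define $w$ and $\pi$ as
above. Then $\pi$ is a uniform Las Vegas algorithm whose expected running time on
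$I\in\cF$ is at most
\[
(1+1/\rho)^2\,w(\lceil f^*\rceil),\qquad\text{where } f^*=f(\Lambda(I)).
\]
If $\cA^\Gamma$ is deterministic, then so is $\pi$, and it takes at most
$4\,w(\lceil f^*\rceil)$ rounds.
\end{theorem}

\begin{proof}
Consider a trial $x$ with $x\ge\Lambda(I)$, and condition on the entire execution
before it. The remaining instance $H$ belongs to $\cF$, and $\Lambda(H)\le x$ by
Observation~\ref{obs:alt}. For each $\p\in\Gamma$, inequality~\eqref{eq:dom}
gives
\[
g_\p(\p(H))\le\q_{k(\p)}(H)\le x_{k(\p)},
\]
so $\p[x]\ge\p(H)$. Thus all guesses are good for $H$. Each $z_k$
in~\eqref{eq:z} is either $\q_k[x]=x_k$ or $\q_k(H)\le x_k$, so $f(z)\le f(x)$.
Hence, with probability at least $\rho$, Algorithm $\cA^\Gamma$ solves $H$ in the
allotted time, and then $\cP$ prunes every node.

Put $w^*=w(\lceil f^*\rceil)>1$, and let $m\ge1$ be the integer with
$(1+\rho)^{m-1}<w^*\le(1+\rho)^m$. Each Iteration $i\ge m$ performs a Sweep $t$
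with $t\ge\lceil f^*\rceil$. By (S1), this sweep includes a trial
$x\ge\Lambda(I)$. So, for $j\ge0$, the probability that some node remains at the
start of Iteration $m+j$ is at most $(1-\rho)^j$, where $0^0=1$. Iteration $i$
lasts at most $(1+\rho)^i$ rounds, and $(1+\rho)(1-\rho)=1-\rho^2$. The running
time $T$ therefore satisfies
\[
\E(T)\le\sum_{i=0}^{m-1}(1+\rho)^i+(1+\rho)^m\sum_{j\ge0}(1-\rho^2)^j
\le(1+\rho)^m\Bigl(\frac1\rho+\frac1{\rho^2}\Bigr)
\le\Bigl(1+\frac1\rho\Bigr)^2w^*.
\]
In particular, $\pi$ terminates with probability $1$, and its output is a
solution by Observation~\ref{obs:alt}. In the deterministic case, $\rho=1$ and
$T=\E(T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ksv}]
Apply Theorem~\ref{thm:main} with $s=s_f$. The numbers $c$, $T_0$ and $\rho$ are
constants, and $f^*\ge f(1,\ldots,1)>0$. Hence $c\lceil f^*\rceil+T_0=O(f^*)$,
and the bound of the theorem is $O(f^*\cdot s_f(f^*))$.
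\end{proof}

Theorems~1 and~2 of~\cite{KSV} are the case $\Gamma=\Lambda$.

As an illustration, take a deterministic MIS algorithm that depends on $n$ and
$\Delta$ and has time bound $f_1(n)+f_2(\Delta)$, with $f_1$ and $f_2$ positive
and ascending. As in~\cite{KSV}, let $S(t)$ consist of the single vector whose
$k$-th coordinate is the largest $y$ with $f_k(y)\le t$, and let it be empty if
some coordinate does not exist. Then $s=1$ and $c=2$. The pruning algorithm of
Section~\ref{sec:pruning} has $T_0=3$, so $\pi$ finds a MIS in at most
$8\lceil f_1(n)+f_2(\Delta)\rceil+12$ rounds.

\section{Conclusion and Further Research}

The proof above is complete. We close with remarks on the two factors in its
bound.

\subsection{The Success Guarantee}

The ratio $1+\rho$ gives the shortest calculation. With Scaman's
ratio~\cite{Sca23}, $b=2/(2-\rho)$, both $b-1$ and $1-b(1-\rho)$ equal
$\rho/(2-\rho)$. The same two sums then give $\E(T)\le4w^*/\rho$.

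Algorithm $\pi$ uses $\rho$, or any positive lower bound on it. Like $f$, this is
a property of the given algorithm and says nothing about the network. The nested
schedule of~\cite{KSV} does not mention $\rho$. That feature is not part of their
theorem, but it can be recovered by weighted interleaving in the manner of
Levin~\cite{Lev73} (see also~\cite[Section~4]{Sca23}).

Process the pairs $(i,k)$, with $i\ge0$ and $k\ge1$, in a fixed order of
non-decreasing $k^22^i$. For the pair $(i,k)$, perform the sweep of largest index
$t$ with $w(t)\le2^i$, if there is one. The pairs with $k^22^i\le B$ take at most
$\sum_k2B/k^2<4B$ rounds in total. Choose $m$ with $w^*\le2^m<2w^*$, and let $K$
be the least $k$ such that no node remains after the pair $(m,k)$. As before,
$\Pr(K>k)\le(1-\rho)^k$. Hence $\E(K^2)\le2/\rho^2$, and
$\E(T)\le4\cdot2^m\,\E(K^2)\le16w^*/\rho^2$.

\subsection{The Number of Guesses}

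The factor $s_f(f^*)$ appears because the trials of a sweep run one after
another. Unbounded messages would let them run simultaneously, but pruning one
tentative output changes the instance for which the others were computed. It
would be interesting to determine the best dependence on $s_f$ that a general
transformer can achieve.

\end{document}
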